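# An elementary proof of the oracle inequality for the baseline hazard in the Cox model, with high-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guilloux, Lemler and Taupin estimate the baseline function of the Cox model by plugging a Lasso estimator into a penalized least-squares criterion, and they prove a non-asymptotic oracle inequality for the result. We give a short, self-contained proof of this inequality, with the same estimator, form of penalty and remainder terms. The only deviation tools are Hoeffding's lemma and the exponential supermartingale of a counting process. The proof applies to a general first-step estimator and needs no condition linking the number of covariates to the sample size. The same two tools give the required bound for the Lasso.

## 1 Introduction

In the model of Cox (1972), an individual with covariates $Z\in\mathbb R^p$ has hazard rate
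$$\lambda_0(t,Z)=\alpha_0(t)\exp(\beta_0^TZ),$$
where the regression parameter $\beta_0$ and the baseline function $\alpha_0$ are unknown. Given $n$ individuals, one usually estimates $\beta_0$ first, from the partial likelihood, and then uses the result to estimate $\alpha_0$.

For fixed $p$, the first step is treated in Andersen et al. (1993). Tibshirani (1997) added an $\ell_1$-penalty, and Huang et al. (2013) obtained non-asymptotic bounds for this Lasso estimator when $p$ may exceed $n$. For the second step, the classical method is the kernel smoothing of Ramlau-Hansen (1983), studied in high dimension by Guilloux et al. (2015b). An alternative is model selection (Barron et al., 1999), developed for intensities of counting processes by Reynaud-Bouret (2006) and Comte et al. (2011).

Guilloux, Lemler and Taupin (2015a), hereafter GLT, combine the Lasso with model selection. Their Theorem 4.1 bounds the risk by the best compromise between bias and penalty, plus remainders of order $1/n$ and $\log(np)/n$. The central step of their proof is imported from Comte et al. (2011), where it rests on martingale Bernstein inequalities and an $\mathbb L^2$–$\mathbb L^\infty$ chaining. The proof also uses entrywise concentration of Gram matrices, an auxiliary quadratic empirical process, Burkholder's inequality and the results of Huang et al. (2013). We know of no other proof.

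We prove the theorem without these ingredients, by means of three observations.

1. **One net replaces the chaining.** On a model of dimension $D$, the Laplace transform of the noise is needed at a single point, of order $\sqrt{D/n}$. Functions of unit norm are bounded by a multiple of $\sqrt D$. The product is of order $D/\sqrt n$, which GLT already assume to be small, so the noise is sub-Gaussian at the only scale that matters.
2. **All norms are weighted $\mathbb L^2$-norms in time.** We compare the weights instead of the Gram matrices. One real random variable then controls the empirical norm on every model, and the plug-in error is bounded pointwise.
3. **The estimator has a smaller contrast than the zero function.** This gives the rough bound needed on the exceptional event in one line.

The individual tools are classical. The basic inequality for penalized contrasts and the splitting along a good event follow Barron et al. (1999), Comte et al. (2011) and GLT. The exponential supermartingale is in Brémaud (1981, Chapter VI), and the volumetric net is in Vershynin (2012). For the Lasso we use the usual cone and perturbation arguments (Bickel et al., 2009; Bühlmann and van de Geer, 2011; Huang et al., 2013). As in Loh and Wainwright (2015), an $\ell_1$-bound absorbs the perturbation.

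Section 2 sets out the framework and Section 3 the estimator. The oracle inequalities are stated in Section 4 and proved in Section 5. Appendix A proves the bound for the Lasso.

## 2 Notations and preliminaries

### 2.1 Framework with counting processes

We observe $n\ge2$ independent copies $(Z_i,N_i,Y_i)$ of a triple $(Z,N,Y)$ on $[0,\tau]$, in the standard setting of Andersen et al. (1993). Thus $(N_1,\dots,N_n)$ is a multivariate counting process for a filtration $(\mathcal F_t)$, the $Z_i$ are $\mathcal F_0$-measurable, and the $Y_i$ are predictable with values in $[0,1]$. The compensator of $N_i$ is
$$\Lambda_i(t)=\int_0^t\alpha_0(u)e^{\beta_0^TZ_i}Y_i(u)\,du,$$
and $M_i=N_i-\Lambda_i$. The $N_i$ need not be bounded.

A bar denotes an average over $i$, as in $\bar N=n^{-1}\sum_iN_i$. Integrals are over $[0,\tau]$, and are against Lebesgue measure when no measure is shown. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual norms on $[0,\tau]$, and $|\cdot|_q$ for the $\ell_q$-norm of a vector. Put
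$$S_n(t,\beta)=\frac1n\sum_{i=1}^ne^{\beta^TZ_i}Y_i(t),\qquad w_n=S_n(\cdot,\beta_0),\qquad w=\mathbb E\,w_n,$$
$$\|h\|_{rand}^2=\int h^2w_n,\qquad \|h\|_{det}^2=\int h^2w,\qquad \nu_n(h)=\int h\,d\bar M.$$

### 2.2 Assumptions

**Assumption 2.1.**

(i) $Z$ takes its values in $[-B,B]^p$, for some $B>0$.

(ii) $Z$ has a density $f_Z$, and there is $f_0>0$ such that $\mathbb E[Y(t)\mid Z=z]f_Z(z)\ge f_0(2B)^{-p}$ on $[0,\tau]\times[-B,B]^p$.

(iii) $a:=\|\alpha_0\|_\infty<\infty$.

Set $L=e^{B|\beta_0|_1}$ and $v=aL\tau$. Integrating (ii) in $z$ gives $\mathbb EY(t)\ge f_0$. Hence
$$f_0/L\le w\le L,\qquad 0\le w_n\le L,\qquad \Lambda_i(\tau)\le v.\tag{1}$$

**Remark 2.2.** GLT write (ii) without the volume factor $(2B)^{-p}$. For $B\ge1/2$, their condition implies ours with the same $f_0$. For $B<1/2$, their $f_0$ and its estimator must be multiplied by $(2B)^p$. This normalization is implicit in their Proposition 6.1, and Remark 4.3 shows that their theorem can fail without it.

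## 3 Estimation procedure

### 3.1 Preliminary estimation of $\beta_0$

Given $R_1>0$ and $\Gamma_n>0$, the Lasso estimator is
$$\hat\beta\in\operatorname*{arg\,min}_{|\beta|_1\le R_1}\{\ell(\beta)+\Gamma_n|\beta|_1\},\qquad \ell(\beta)=-\frac1n\sum_{i=1}^n\int\log\frac{e^{\beta^TZ_i}}{S_n(t,\beta)}\,dN_i(t).\tag{2}$$
Let $s$ be the number of nonzero coordinates of $\beta_0$. GLT work under the standing hypothesis that the tuning parameters have been chosen so that
$$\mathbb P\Big(|\hat\beta-\beta_0|_1>C(s)\sqrt{\log(pn^k)/n}\Big)\le cn^{-k},\tag{3}$$
and they use it with $k=6$. The next proposition, proved in Appendix A, establishes such a bound for an explicit tuning.

**Proposition 3.1.** *Let Assumption 2.1 hold. Suppose that $|\beta_0|_1\le R_1$, that $A_0:=\int\alpha_0>0$, and that $\Gamma_n\ge12B(v+2)\sqrt{\log(np)/n}$. Then, with probability at least $1-12n^{-6}$,*
$$|\hat\beta-\beta_0|_1\le\min\{4|\beta_0|_1,\ C_3s\Gamma_n/A_0\},$$
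*where $C_3$ depends only on $\tau,a,f_0,B$ and $|\beta_0|_1$.*

If $A_0=0$, almost surely no jump occurs, and the estimator of $\alpha_0$ defined below has zero risk.

### 3.2 Estimation of $\alpha_0$

Write $\hat w=S_n(\cdot,\hat\beta)$, $\delta=|\hat\beta-\beta_0|_1$ and $\rho=e^{B\delta}$. The least-squares criterion is
$$C_n(h)=\int h^2\hat w-2\int h\,d\bar N.$$
It is minimized over linear spaces $S_m$, $m\in\mathcal M_n$, of bounded functions, with $\dim S_m=D_m\ge1$.

**Assumption 3.2.** There is $\phi>0$ such that, for all $m,m'\in\mathcal M_n$:

(i) $D_m\le\sqrt n/\log n$;

(ii) $\|h\|_\infty^2\le\phi D_m\|h\|_2^2$ for every $h\in S_m$;

(iii) $S_m\subset S_{m'}$ whenever $D_m\le D_{m'}$.

**Assumption 3.3.** An estimator $\hat f_0$ satisfies $\mathbb P(|\hat f_0-f_0|>f_0/2)\le C_0n^{-6}$ for $n\ge n_0$.

Following GLT, let $\hat\alpha_m$ be the minimizer of $C_n$ over $S_m$ if
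$$\min_{h\in S_m,\ \|h\|_2=1}\int h^2\hat w\ \ge\ \max\Big(\frac{\hat f_0}{6L\rho},\frac1{\sqrt n}\Big),\tag{4}$$
and let $\hat\alpha_m=0$ otherwise. The left side of (4) is the smallest eigenvalue of their Gram matrix. The final estimator is $\hat\alpha=\hat\alpha_{\hat m}$, where
$$\hat m\in\operatorname*{arg\,min}_{m\in\mathcal M_n}\{C_n(\hat\alpha_m)+\operatorname{pen}(m)\},\qquad \operatorname{pen}(m)=K_0(1+a)\frac{D_m}n.$$

## 4 Non-asymptotic oracle inequalities

Let $\alpha_m$ be the orthogonal projection of $\alpha_0$ on $S_m$ for $\|\cdot\|_{det}$. Fix a numerical constant $K_0\ge1600$ and put $\kappa_0=770$. These values are not optimized.

**Theorem 4.1.** *Let Assumptions 2.1, 3.2 and 3.3 hold, and let $n\ge n_0$. Let $\hat\beta$ be any estimator such that $\mathbb P(\delta>r)\le cn^{-6}$, for some $r,c\ge0$. Then*
$$\mathbb E\|\hat\alpha-\alpha_0\|_{det}^2\le\kappa_0\inf_{m\in\mathcal M_n}\big\{\|\alpha_0-\alpha_m\|_{det}^2+2\operatorname{pen}(m)\big\}+\frac{C_1}n+C_2\,\mathbb E\big[\delta^2\mathbf 1_{\delta\le r}\big],$$
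*where $C_1$ and $C_2$ depend only on $\tau,\phi,a,f_0,B,|\beta_0|_1,C_0,r$ and $c$.*

For the Lasso, this gives Theorem 4.1 of GLT.

**Corollary 4.2.** *Let Assumptions 2.1, 3.2 and 3.3 hold, let $n\ge n_0$, and let $\hat\beta$ be given by (2). Suppose that one of the following holds:*

*(a) the standing hypothesis (3), for some $k\ge1$;*

*(b) the conditions of Proposition 3.1, with $\Gamma_n=K\sqrt{\log(np)/n}$. In this case put $C(s)=C_3Ks/A_0$.*

*Then*
$$\mathbb E\|\hat\alpha-\alpha_0\|_{det}^2\le\kappa_0\inf_{m\in\mathcal M_n}\big\{\|\alpha_0-\alpha_m\|_{det}^2+2\operatorname{pen}(m)\big\}+\frac{C_1'}n+C_2'\,C(s)\frac{\log(np)}n.$$
*The constants $C_1'$ and $C_2'$ depend only on $\tau,\phi,a,f_0,B,|\beta_0|_1,C_0$ and $C(s)$, and in case (a) also on $k,c$ and $R_1$.*

All these quantities also enter the constants in the proof of GLT. Two of their assumptions are not needed here: the upper bound on $f_Z$, and the condition $C(s)\log(np)/n\to0$.

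**Remark 4.3.** The normalization in Remark 2.2 cannot be dropped. Take $p=\tau=R_1=1$, $Y\equiv1$, $\alpha_0\equiv1$, $\beta_0=0$ and $Z$ uniform on $[-1/20,1/20]$, with the constant functions as the only model. Without the volume factor one may take $f_0=\hat f_0=10$. The left side of (4) is then at most $e^{1/20}$, which is less than $10e^{-1/20}/6$, so (4) always fails. Thus $\hat\alpha=0$ and the risk equals $1$, while the asserted bound tends to $0$.

## 5 Proofs

In this section, $C$ denotes a constant that may change from line to line and depends only on the quantities listed in Theorem 4.1. Put $\Phi=\phi L/f_0$. By (1) and Assumption 3.2(ii),
$$\|h\|_\infty^2\le\Phi D_m\|h\|_{det}^2\qquad\text{for }h\in S_m.\tag{5}$$

### 5.1 Technical results

We use three lemmas, proved in Section 5.3. The first records two classical scalar inequalities.

**Lemma 5.1.** *(a) If $H_1,\dots,H_n$ are predictable and $|H_i|\le1$, then*
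$$\mathbb E\exp\Big(\sum_i\int H_i\,dM_i-\sum_i\int H_i^2\,d\Lambda_i\Big)\le1.$$
*(b) If $U_1,\dots,U_n$ are i.i.d. measurable processes and $|U_i|\le1$, then for $y>0$,*
$$\mathbb P\Big(\int|\bar U-\mathbb E\bar U|>\tau y\Big)\le2e^{-ny^2/2}.$$

The second compares the random and deterministic norms.

**Lemma 5.2.** *The event $\Delta=\big\{\int|w_n-w|\le\log n/(2\Phi\sqrt n)\big\}$ satisfies $\mathbb P(\Delta^c)\le Cn^{-6}$. On $\Delta$, for all $m$ and all $h\in S_m$,*
$$\tfrac12\|h\|_{det}^2\le\|h\|_{rand}^2\le\tfrac32\|h\|_{det}^2.$$

The third controls the noise on all models at once. Define
$$\chi_m=\sup_{h\in S_m,\ \|h\|_{det}\le1}\nu_n(h),\qquad \xi=\max_{m\in\mathcal M_n}\Big(\chi_m^2-100(1+a)\frac{D_m}n\Big)_+.$$

**Lemma 5.3.** *If $\log^2n\ge\Phi$, then $\mathbb E[\xi\mathbf 1_\Delta]\le24(1+a)/n$.*

### 5.2 Proofs of the main results

#### Proof of Theorem 4.1

**Step 1: a rough bound.** Either $\hat\alpha=0$, or (4) holds for $\hat m$ and $C_n(\hat\alpha)\le C_n(0)=0$. Since $D_{\hat m}\le n$, in both cases
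$$n^{-1/2}\|\hat\alpha\|_2^2\le\int\hat\alpha^2\hat w\le2\int\hat\alpha\,d\bar N\le2\sqrt{\phi n}\,\|\hat\alpha\|_2\,\bar N(\tau).$$
So $\|\hat\alpha\|_2\le2\sqrt\phi\,n\bar N(\tau)$. Lemma 5.1(a) with $H_i\equiv1/n$ gives $\mathbb Ee^{\bar N(\tau)}\le e^{2v}$. With (1), it follows that
$$\big(\mathbb E\|\hat\alpha-\alpha_0\|_{det}^4\big)^{1/2}\le Cn^2.\tag{6}$$
After enlarging $C_1$, this proves the theorem for all $n$ below any given constant. We may therefore assume that $\log^2n\ge\Phi$ and $\sqrt n\ge2Le^{Br}/f_0$.

Let $G=\Delta\cap\{\hat f_0\le3f_0/2\}\cap\{\delta\le r\}$, so that $\mathbb P(G^c)\le Cn^{-6}$. By (6) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|\hat\alpha-\alpha_0\|_{det}^2\mathbf 1_{G^c}\big]\le C/n.\tag{7}$$

**Step 2: a deterministic inequality on $G$.** Since $|(\hat\beta-\beta_0)^TZ_i|\le B\delta$, we have $w_n/\rho\le\hat w\le\rho w_n$ pointwise. By Lemma 5.2 and (1), every $h$ in every model satisfies
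$$\int h^2\hat w\ge\frac{\|h\|_{det}^2}{2\rho}\ge\frac{f_0}{2L\rho}\|h\|_2^2.\tag{8}$$
On $G$, the number $f_0/(2L\rho)$ is at least as large as both thresholds in (4). Hence each $\hat\alpha_m$ minimizes $C_n$ over $S_m$.

Fix $m$ and put $h=\hat\alpha-\alpha_m$, which belongs to the larger of $S_m$ and $S_{\hat m}$. We have $C_n(\alpha_m+h)+\operatorname{pen}(\hat m)\le C_n(\alpha_m)+\operatorname{pen}(m)$. Expanding, with $d\bar N=\alpha_0w_n\,dt+d\bar M$, gives
$$\int h^2\hat w\le\operatorname{pen}(m)-\operatorname{pen}(\hat m)+2\nu_n(h)+2\int h\,\big[(\alpha_0-\alpha_m)w_n+\alpha_m(w_n-\hat w)\big].$$
Set
$$\chi=\max(\chi_m,\chi_{\hat m}),\qquad b=\|\alpha_0-\alpha_m\|_{rand}+(\rho-1)\|\alpha_m\|_{rand}.$$
Since $|w_n-\hat w|\le(\rho-1)w_n$, the last integral is at most $b\|h\|_{rand}$. The last two terms together are therefore at most
$$2\|h\|_{det}\big(\chi+\sqrt{3/2}\,b\big)\le\frac{\|h\|_{det}^2}{4\rho}+8\rho\chi^2+12\rho b^2.$$
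Using (8), we obtain
$$\|h\|_{det}^2\le4\rho\big\{\operatorname{pen}(m)-\operatorname{pen}(\hat m)+8\rho\chi^2+12\rho b^2\big\}.\tag{9}$$

**Step 3: conclusion.** As $K_0\ge1600$, the definition of $\xi$ gives
$$16\chi^2\le16\xi+\operatorname{pen}(m)+\operatorname{pen}(\hat m).$$
On $G$ we also have $\rho-1\le Be^{Br}\delta$ and $\|\alpha_m\|_{rand}^2\le\frac32\|\alpha_m\|_{det}^2\le\frac32\|\alpha_0\|_{det}^2\le C$. Moreover $\|\alpha_0\|_{rand}\le C$ by (1). Thus
$$b\le C\qquad\text{and}\qquad b^2\le2\|\alpha_0-\alpha_m\|_{rand}^2+C\delta^2.$$

If $\rho\le2$, then (9) gives $\|h\|_{det}^2\le16\operatorname{pen}(m)+128\xi+192b^2$.

If $\rho>2$, then $\delta>(\log2)/B$. Since $\rho$, $b$ and the penalties are at most $C$, (9) gives $\|h\|_{det}^2\le C(\xi+1)\le C(\xi+\delta^2)$.

In both cases, on $G$,
$$\|h\|_{det}^2\le384\|\alpha_0-\alpha_m\|_{rand}^2+16\operatorname{pen}(m)+C(\xi+\delta^2).$$
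Now $\|\hat\alpha-\alpha_0\|_{det}^2\le2\|h\|_{det}^2+2\|\alpha_0-\alpha_m\|_{det}^2$, and $\mathbb E\|\alpha_0-\alpha_m\|_{rand}^2=\|\alpha_0-\alpha_m\|_{det}^2$. Lemma 5.3 and (7) then yield
$$\mathbb E\|\hat\alpha-\alpha_0\|_{det}^2\le770\|\alpha_0-\alpha_m\|_{det}^2+32\operatorname{pen}(m)+\frac Cn+C\,\mathbb E[\delta^2\mathbf 1_{\delta\le r}].$$
Taking the infimum over $m$ completes the proof. ∎

#### Proof of Corollary 4.2

In case (a), take $r=R_1+|\beta_0|_1$, so that $\delta\le r$ always. In case (b), take $r=4|\beta_0|_1$, $c=12$ and $k=6$, and use Proposition 3.1. In both cases Theorem 4.1 applies and (3) holds. Hence
$$\mathbb E[\delta^2\mathbf 1_{\delta\le r}]\le kC(s)^2\frac{\log(np)}n+\frac{cr^2}n.$$
The corollary follows with $C_1'=C_1+cr^2C_2$ and $C_2'=kC_2C(s)$. ∎

### 5.3 Proofs of the technical lemmas

#### Proof of Lemma 5.1

(a) The process
$$\mathcal E_t=\exp\Big(\sum_i\int_0^tH_i\,dN_i-\sum_i\int_0^t(e^{H_i}-1)\,d\Lambda_i\Big)$$
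satisfies $\mathcal E_0=1$ and $d\mathcal E_t=\mathcal E_{t-}\sum_i(e^{H_i(t)}-1)\,dM_i(t)$. It is thus a positive local martingale, and $\mathbb E\mathcal E_\tau\le1$. The claim follows from $e^y-1\le y+y^2$ for $|y|\le1$.

(b) Hoeffding's (1963) lemma states that $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2/2}$ for $\theta\in\mathbb R$ and $|X|\le1$. By independence, $\mathbb Ee^{\theta|\bar U(t)-\mathbb E\bar U(t)|}\le2e^{\theta^2/(2n)}$ for each $t$. Jensen's inequality for $dt/\tau$ and Fubini's theorem give the same bound for $\mathbb E\exp\big(\frac\theta\tau\int|\bar U-\mathbb E\bar U|\big)$. Apply Markov's inequality with $\theta=ny$. ∎

#### Proof of Lemma 5.2

On $\Delta$, (5) and Assumption 3.2(i) give
$$\big|\|h\|_{rand}^2-\|h\|_{det}^2\big|\le\|h\|_\infty^2\int|w_n-w|\le\tfrac12\|h\|_{det}^2.$$
Lemma 5.1(b) with $U_i=e^{\beta_0^TZ_i}Y_i/L$ gives
$$\mathbb P(\Delta^c)\le2\exp\Big(-\frac{\log^2n}{8\Phi^2L^2\tau^2}\Big)\le Cn^{-6}.\qquad∎$$

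#### Proof of Lemma 5.3

Fix $m$, and put $d=D_m$ and $\theta=\sqrt{d/(n(1+a))}$. In the unit ball of $(S_m,\|\cdot\|_{det})$, choose a maximal set $\mathcal N$ of points at mutual distances greater than $1/2$. The balls of radius $1/4$ around these points are disjoint and lie in a ball of radius $5/4$, so $|\mathcal N|\le5^d$. By maximality, every point of the unit ball is within $1/2$ of $\mathcal N$. Thus $\chi_m\le\max_{g\in\mathcal N}\nu_n(g)+\chi_m/2$, that is,
$$T:=n\theta\chi_m/2\le\max_{g\in\mathcal N}n\theta\,\nu_n(g).$$

Let $g\in\mathcal N$. By (5), $\|\theta g\|_\infty^2\le\Phi d^2/n\le\Phi/\log^2n\le1$. On $\Delta$,
$$\sum_i\int\theta^2g^2\,d\Lambda_i\le n\theta^2a\|g\|_{rand}^2\le2d.$$
Lemma 5.1(a) with $H_i=\theta g$ therefore gives $\mathbb E[e^{n\theta\nu_n(g)}\mathbf 1_\Delta]\le e^{2d}$. Summing over $\mathcal N$,
$$\mathbb E[e^T\mathbf 1_\Delta]\le5^de^{2d}\le e^{4d}.$$

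If $y=T-5d\ge0$, then $T^2-25d^2=y^2+10dy\le10de^y$. Consequently
$$\Big(\chi_m^2-100(1+a)\frac dn\Big)_+=\frac{4(1+a)}{nd}(T^2-25d^2)_+\le\frac{40(1+a)}n\,e^{T-5d}.$$
The expectation of the right side on $\Delta$ is at most $40(1+a)e^{-d}/n$. By Assumption 3.2(iii), there is at most one space of each dimension. The lemma follows, since $40\sum_{d\ge1}e^{-d}\le24$. ∎

## Appendix A. The bound for the Lasso estimator

We prove Proposition 3.1. Here $C$ depends only on $\tau,a,f_0,B$ and $|\beta_0|_1$. We write $x=\sqrt{\log(np)/n}$ and $z^{\otimes2}=zz^T$, and $\succeq$ denotes the usual order on symmetric matrices.

**Derivatives.** Let $\mu(t,\beta)$ and $V(t,\beta)$ be the mean and covariance matrix of $Z_1,\dots,Z_n$ under the weights $\pi_i=Y_i(t)e^{\beta^TZ_i}/(nS_n(t,\beta))$. Set both to zero when all the $Y_i(t)$ vanish; almost surely no jump occurs at such times. Differentiating $\ell$ and using $\sum_i(Z_i-\mu(t,\beta_0))\,d\Lambda_i(t)=0$, we get
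$$\nabla\ell(\beta_0)=-\frac1n\sum_i\int(Z_i-\mu(t,\beta_0))\,dM_i(t),\qquad\nabla^2\ell(\beta)=\int V(t,\beta)\,d\bar N(t).$$
Since $V=\frac12\sum_{i,j}\pi_i\pi_j(Z_i-Z_j)^{\otimes2}$ and $\pi_i\ge e^{-2B|\beta|_1}Y_i/n$,
$$\nabla^2\ell(\beta)\succeq e^{-4B|\beta|_1}J_n\succeq0,\qquad J_n=\int Q_n\,d\bar N,\tag{10}$$
where
$$Q_n=\frac1{2n^2}\sum_{i,j}Y_iY_j(Z_i-Z_j)^{\otimes2}=\bar Y\ \overline{YZ^{\otimes2}}-\big(\overline{YZ}\big)^{\otimes2}.$$
Replacing the three averages by their expectations gives $Q=\frac12\mathbb E[Y_1Y_2(Z_1-Z_2)^{\otimes2}]$. By Assumption 2.1(ii), $Q$ dominates $f_0^2$ times the covariance matrix of the uniform law on $[-B,B]^p$. Hence, by (1),
$$J:=\int Qw\alpha_0\succeq\lambda I_p,\qquad\lambda=\frac{f_0^3B^2A_0}{3L}.$$

**Deviations.** We have
$$J_n-J=\int Q_n\,d\bar M+\int(Q_nw_n-Qw)\alpha_0.$$
The $p+p^2$ entries of $\nabla\ell(\beta_0)/(2B)$ and of $\int Q_n\,d\bar M/(2B^2)$ have the form $n^{-1}\sum_i\int H_i\,dM_i$, with $H_i$ predictable and $|H_i|\le1$. Outside an event of probability at most $4n^{-6}$, they are all at most $3(v+2)x$ in absolute value. To see this, we distinguish two cases.

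- If $x\le1$, apply Lemma 5.1(a) to $\pm xH_i$. By Markov's inequality, each entry exceeds $(v+6)x$ in absolute value with probability at most $2e^{-6nx^2}=2(np)^{-6}$. Take a union bound.
- If $x>1$, all the entries are bounded in absolute value by $\bar M(\tau)+2v$. Lemma 5.1(a) with $H_i\equiv1$ gives $\mathbb P(\bar M(\tau)>v+6)\le e^{-6n}\le n^{-6}$.

Next apply Lemma 5.1(b), after rescaling and with $y=\sqrt{12}\,x$, to $w_n$, $\bar Y$ and the entries of $\overline{YZ}$ and $\overline{YZ^{\otimes2}}$. There are at most $4p^2$ such averages. Outside an event of probability at most $8n^{-6}$, each is within $Cx$ of its expectation in $\mathbb L^1([0,\tau])$. Every entry of $Q_nw_n$ is a fixed polynomial in five of these bounded averages, and hence a Lipschitz function of them. So, with probability at least $1-12n^{-6}$,
$$|\nabla\ell(\beta_0)|_\infty\le\Gamma_n/2,\qquad\max_{j,l}|(J_n-J)_{jl}|\le C\Gamma_n.\tag{11}$$

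**Conclusion.** Assume (11). Let $u=\hat\beta-\beta_0$, and let $u_{\mathcal O}$ be its restriction to the support of $\beta_0$. Since $\beta_0$ is feasible in (2), the triangle inequality gives
$$\ell(\hat\beta)-\ell(\beta_0)\le\Gamma_n(|\beta_0|_1-|\hat\beta|_1)\le\Gamma_n\big\{2\min(|\beta_0|_1,|u_{\mathcal O}|_1)-|u|_1\big\}.$$
By Taylor's formula and (11), there is a point $\tilde\beta$ of the segment $[\beta_0,\hat\beta]$ such that
$$0\le u^T\nabla^2\ell(\tilde\beta)u\le\Gamma_n\big\{4\min(|\beta_0|_1,|u_{\mathcal O}|_1)-|u|_1\big\}.$$
It follows that $|u|_1\le4|\beta_0|_1$ and $|u|_1\le4\sqrt s\,|u|_2$. In particular $|\tilde\beta|_1\le5|\beta_0|_1$, so (10) gives $u^TJ_nu\le3L^{20}\Gamma_n|u|_1$. Therefore
$$\lambda|u|_1^2\le16s\,u^TJu\le16s\big(u^TJ_nu+C\Gamma_n|u|_1^2\big)\le Cs\Gamma_n|u|_1,$$
where the last step uses $|u|_1\le4|\beta_0|_1$ again. Thus $|u|_1\le Cs\Gamma_n/\lambda$, which proves the proposition. ∎
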